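# Taming a Larger Factor Zoo: The Sharp Sparsity Condition for Testing New Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Giglio, and Xiu (2020) obtain root-$T$ normal inference on the stochastic discount factor loading of a new factor, using $n$ test assets and $p$ control factors of which $s$ matter. They require $s^2\log(n\vee p\vee T)=o(\min\{T^{1/2},nT^{-1/2}\})$. We show that $s\log p=o(\min\{n,T\})$ suffices in an approximate factor model with independent sub-Gaussian data, and that serial dependence costs only logarithms. No rank or eigenvalue condition is placed on the controls. For $p\ge s^{2+c}$, our condition is necessary when $n=O(T)$, and necessary up to a factor $\log n$ otherwise. The estimator is combinatorial in general and runs in polynomial time when $p=o(\min\{n,T\})$.

## 1 Introduction

Whether a proposed factor helps to price assets depends on the factors already known. The relevant parameter is its loading $\lambda_g$ in a stochastic discount factor (SDF) that also contains those factors. Feng, Giglio, and Xiu (2020), henceforth FGX, estimate $\lambda_g$ by a two-pass regression with doubly selected controls. Their Theorem 1 establishes asymptotic normality under

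$$s^2T^{1/2}(n^{-1}+T^{-1})\log(n\vee p\vee T)\to0. \tag{1}$$

This allows fewer than $T^{1/4}$ relevant controls, and it fails for every $s\ge1$ if $n\le T^{1/2}$.

In this paper we ask how many relevant controls the problem itself permits. With bounded return variances and weakly correlated idiosyncratic errors, we construct a root-$T$ normal estimator under

$$s\log(ep/s)=o(n\wedge T). \tag{2}$$

The controls may be weak, useless, or collinear. We also dispense with FGX's requirement that the cross-sectional regression of the new factor's covariances on those of the controls be sparse. When the whole SDF is identified, our estimator has the same first-order expansion as theirs. Lower bounds show that (2) is exact when $n=O(T)$ and $p\ge s^{2+c}$.

Removing the eigenvalue condition matters. We show that the sparse eigenvalue and moment assumptions of FGX can hold together only if $p=O(s)$. Our assumptions can hold for any $p$.

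Our work relates to three strands of the literature. The first is inference after model selection (Belloni et al., 2014; Chernozhukov et al., 2018), from which we take the one-step correction. Borri et al. (2025) develop double selection for SDF loadings with forward selection in place of the LASSO. In sparse regression with an unknown design covariance, root-$T$ inference generally requires $s\log p=O(T^{1/2})$ (Cai and Guo, 2017). Javanmard and Montanari (2018) and Bellec and Zhang (2022) reach nearly linear sparsity for Gaussian designs with known covariance. Here all covariances are unknown and both nuisance vectors may have nearly $T$ nonzero entries. The extra information comes from the test assets, which nearly replicate the part of the new factor that the controls leave unexplained.

The second strand concerns weak identification. Kan and Zhang (1999) document the effect of useless factors, and Giglio et al. (2025) handle weak factors by selecting test assets. Anatolyev and Mikusheva (2022) split the sample to remove errors-in-variables bias from two-pass regressions, as our pilot estimator does. Bennett et al. (2023) study strongly identified functionals of weakly identified nuisances, and our hedging assumption is in their spirit. Their bias bound is a product of two estimation errors, which at sparse-regression rates again requires $s\log p=o(T^{1/2})$.

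The third strand supplies our tools: multiplicative weights (Littlestone and Warmuth, 1994), rank-one secant updates (Broyden, 1965), averaged stochastic approximation (Polyak and Juditsky, 1992; Bach and Moulines, 2013), and separate samples for separate nuisances (Newey and Robins, 2018). The lower bounds use sparse mixtures, as in Cai and Guo (2017).

Section 2 presents the estimator and the results, and Section 3 concludes. The appendix contains the notation, the formal assumptions, and the proofs.

## 2 Methodology

### 2.1 Model Setup

We observe an $n\times1$ vector of returns $r_t$ and factors $f_t=(g_t^\top,h_t^\top)^\top$ for $t=1,\dots,T$. The vector $g_t$ holds a fixed number $d$ of new factors, and $h_t$ holds $p$ controls. Let $v_t=f_t-\mathrm Ef_t$, $C_g=\mathrm{Cov}(r_t,g_t)$, and $C_h=\mathrm{Cov}(r_t,h_t)$. As in FGX,

$$\mathrm Er_t=\iota_n\gamma_0+C_g\lambda_g+C_h\lambda_h,\qquad g_t-\mathrm Eg_t=\eta(h_t-\mathrm Eh_t)+z_t,\qquad \mathrm{Cov}(z_t,h_t)=0. \tag{3}$$

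Write $\lambda=(\lambda_g^\top,\lambda_h^\top)^\top$ and $\zeta_t=\Sigma_z^{-1}z_t$, so that $\mathrm{Cov}(\zeta_t,v_t)=(I_d:0)$. Let $u_t$ be the residual from projecting $r_t$ on a constant and $f_t$.

To remove $\gamma_0$, put $R_t=n^{-1/2}(I_n-\iota_n\iota_n^\top/n)r_t$ and

$$A=\mathrm{Var}(R_t),\qquad D=(D_g:D_h)=\mathrm{Cov}(R_t,v_t),\qquad \mu=\mathrm ER_t=D\lambda .$$

Three numbers describe the difficulty of the problem. The first is $\kappa=s\log(ep/s)$, where $s$ bounds the sparsity of $\lambda_h$ and $\eta$. The second is a bound $V\ge1$ on $\operatorname{tr}A$, which is at most the average return variance. The third is a tracking error $\delta$. For every set $J$ of at most $2s$ controls, we assume that there are hedge portfolios $W_J\in\mathbb R^{n\times d}$ with

$$\|W_J\|\le K,\quad W_J^\top D_g=I_d,\quad W_J^\top D_h[J]=0,\quad \|\mathrm{Var}(W_J^\top R_t-\zeta_t)\|\le\delta^2, \tag{4}$$

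where $K$ is a constant. This identifies $\lambda_g$, though not necessarily $\lambda_h$.

For the leading example, suppose that the average return variance and $\|\Sigma_u\|$ are bounded. Suppose also that the residual $\widetilde C$ from projecting $C_g$ on $(\iota_n:C_h)$ satisfies $\lambda_{\min}(n^{-1}\widetilde C^\top\widetilde C)\gtrsim1$. Then

$$W=n^{1/2}\widetilde C(\widetilde C^\top\widetilde C)^{-1}\quad\text{satisfies}\quad W^\top D=(I_d:0),\quad W^\top(R_t-\mu)=\zeta_t+n^{-1/2}W^\top u_t, \tag{5}$$

so it serves for every $J$. We call $V\asymp1$, $\delta^2\asymp n^{-1}$ the *standard case*.

### 2.2 Challenges with Double Selection

Double selection assumes that the sparse eigenvalues of the cross-sectional Gram matrix of covariances are bounded away from zero. But returns of limited variance cannot covary strongly with many distinct factors. For every set $J$ of $k$ controls,

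$$\lambda_{\min}\big(n^{-1}C_h[J]^\top C_h[J]\big)\le \frac1k\cdot\frac{\operatorname{tr}\Sigma_r}{n}\cdot\max_j\mathrm{Var}(h_{jt}). \tag{6}$$

Below, the *FGX conditions* are (1) and Assumptions B.1–B.6 of their Internet Appendix of January 2019, with $\gamma_0$ and $\|\Sigma_z^{-1}\|$ bounded, as in their proofs.

**Proposition 1.** *Inequality (6) holds. Under the FGX conditions, $p=O(s)$.*

A high-dimensional theory must therefore allow most combinations of controls to be weak. Our approach does not try to recover $\lambda_h$.

### 2.3 A Hedge-Portfolio Approach

The estimator uses integers $N\le M$, a resolution $\rho>0$, and a spacing $b$. The spacing is $1$ for independent data and of order $\log T$ otherwise. Let $\mathcal S_k=\{\ell=(\ell_g^\top,\ell_h^\top)^\top\in\mathbb R^{d+p}:\|\ell_h\|_0\le k\}$.

Group the dates $b,2b,\dots,12Mb$ into disjoint pairs $(t,t')$. Each pair gives a *draw*

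$$R^+=R_t,\qquad \dot R=(R_t-R_{t'})/\sqrt2,\qquad \dot v=(f_t-f_{t'})/\sqrt2 .$$

Divide the draws into six blocks of size $M$, indexed by $i$ within each block. The dates $t\ge(12M+1)b$ form the *evaluation sample*.

**Step 1: screen portfolios (block 1).** Let $\widehat A=M^{-1}\sum_i\dot R_i\dot R_i^\top$. Let $\mathcal W$ consist of the $w\in\mathbb R^n$ with $\|w\|\le K$ for which some $\ell_w\in\mathcal S_s$ satisfies

$$M^{-1}\sum_i(w^\top\dot R_i-\ell_w^\top\dot v_i)^2\le V/N.$$

Let $\mathcal Z$ be a maximal subset of $\mathcal W$ whose distinct elements satisfy $(w-w')^\top\widehat A(w-w')>\rho$.

**Step 2: learn their betas (block 2).** Set $B_1=0$ and $G_i(w)=1\{(w^\top(\dot R_i-B_i\dot v_i))^2>\rho\}$. For $i=1,\dots,N$, sample $w_i\in\mathcal Z$ with probabilities $\pi_i(w)\propto2^{\sum_{l<i}G_l(w)}$ and set

$$B_{i+1}=B_i+K^{-2}w_i(\ell_{w_i}-B_i^\top w_i)^\top .$$

Choose $\widehat B$ uniformly at random from $B_1,\dots,B_N$.

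**Step 3: form weights (block 3).** Let $\widehat\Omega=M^{-1}\sum_i(\dot R_i-\widehat B\dot v_i)(\dot R_i-\widehat B\dot v_i)^\top$ and $S=(I_n+\widehat\Omega/\rho)^{-1}$.

**Step 4: estimate the hedge (block 4).** With $\alpha=(N\rho)^{-1}$ and $\widehat W_1=0$, set

$$\widehat W_{i+1}=\widehat W_i+\alpha S\widehat B\{(I_d:0)^\top-\dot v_i\dot R_i^\top\widehat W_i\},\qquad \widehat W=N^{-1}\sum_{i=1}^N\widehat W_i .$$

**Step 5: fit a pilot SDF (blocks 5 and 6).** In block $k$, compute the pricing errors $\widehat a_k(\ell)=M^{-1}\sum_i(R_i^+-\dot R_i\dot v_i^\top\ell)$. Let $\Lambda$ consist of the $\ell\in\mathcal S_s$ for which $\ell^\top\dot v_i$ has root mean square at most $2K$ in block 1. With $Q=(I_n+\widehat A/\rho)^{-1}$, take

$$\widetilde\lambda\in\arg\min_{\ell\in\Lambda}\ \widehat a_5(\ell)^\top Q\,\widehat a_6(\ell),$$

or $\widetilde\lambda=0$ if there is no minimizer.

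**Step 6: correct the pilot.** With $\bar R$ and $\widehat D$ the sample analogues of $\mu$ and $D$ in the evaluation sample, set

$$\widehat\lambda_g=\widetilde\lambda_g+\widehat W^\top(\bar R-\widehat D\widetilde\lambda).$$

The bias of Step 6 is governed by $(\widehat W-W_J)^\top a$, where $a=D(\lambda-\widetilde\lambda)$ is the vector of pilot pricing errors. Multiplying two sparse-regression rates would give $\kappa/T$. We instead use the norm

$$\|a\|_\rho^2=a^\top(I_n+A/\rho)^{-1}a,$$

which discounts the pricing errors of volatile portfolios. Step 5 achieves $\|a\|_\rho=o_p(T^{-1/2})$. Steps 1–4 make $\widehat W$ nearly unbiased in the volatile directions, so that $(\widehat W-W_J)^\top a=O_p(\|a\|_\rho)$.

### 2.4 Statistical Inference

Define the centered score and its long-run variance by

$$\psi_t(\ell)=\Sigma_z^{-1}z_t(1-\ell^\top v_t)+\ell_g,\qquad \Pi(\ell)=\sum_{j=-\infty}^\infty\mathrm E\,\psi_0(\ell)\psi_j(\ell)^\top .$$

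**Theorem 1.** *Suppose that Assumptions A.1–A.3 hold and*

$$\Delta_T:=b^2\kappa V\,(\delta^2+bV/T)\to0. \tag{7}$$

*Take $\epsilon\to0$ with $\Delta_T/\epsilon^6\to0$, and set $M=\lceil\epsilon T/b\rceil$, $\rho=\epsilon^4/(b^2\kappa V)$, and $N=\lceil V/(\epsilon\rho)\rceil$.*

*(a) Under Assumption A.4, the eigenvalues of $\Pi(\widetilde\lambda)$ lie between two positive constants with probability approaching one, and*

$$T^{1/2}\,\Pi(\widetilde\lambda)^{-1/2}(\widehat\lambda_g-\lambda_g)\xrightarrow{\mathcal L}\mathcal N(0,I_d).$$

*(b) If $\|D\ell\|_\rho^2\gtrsim T^{-1}\mathrm{Var}(\ell^\top v_t)$ uniformly over $\ell\in\mathcal S_{2s}$, then*

$$T^{1/2}(\widehat\lambda_g-\lambda_g)=T^{-1/2}\sum_{t=1}^T\psi_t(\lambda)+o_p(1).$$

In the standard case with independent data, (7) is exactly (2). Part (a) needs no identification of $\lambda_h$, which is why its variance is evaluated at the pilot. The expansion in part (b) is that of FGX.

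For feasible inference, let $\widehat\Pi$ be the Newey and West (1987) estimator with $\lfloor T^{1/4}\rfloor$ lags. We compute it in the evaluation sample from the demeaned series $\widehat W^\top(R_t-\bar R)\{1-\widetilde\lambda^\top(f_t-\bar f)\}$.

**Theorem 2.** *Under the conditions of Theorem 1(a), $\widehat\Pi-\Pi(\widetilde\lambda)=o_p(1)$. Hence $T^{1/2}\widehat\Pi^{-1/2}(\widehat\lambda_g-\lambda_g)\xrightarrow{\mathcal L}\mathcal N(0,I_d)$.*

Steps 1, 2, and 5 involve exhaustive searches. These disappear if we impose no sparsity.

**Corollary 1.** *Let $s=p$. Theorems 1 and 2 remain true if $\widehat B$ is the least-squares coefficient of $\dot R$ on $\dot v$ in block 1.*

The set $\mathcal Z$ and Step 2 are then unnecessary. Step 5 minimizes a quadratic over an ellipsoid, which takes polynomial time. In the standard case with independent data, this version needs only $p=o(n\wedge T)$. Under our sampling assumption, it already covers the models of FGX.

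**Proposition 2.** *Suppose that the FGX conditions hold and that the data are independent over time and satisfy Assumption A.1. Then all conditions of Theorem 1(b) hold with sparsity bound $p$, for a suitable $\epsilon$.*

### 2.5 Optimality

Let $d=1$, $n\ge3$, and $K\ge3$. Let $\mathcal P$ be the class of i.i.d. Gaussian models that satisfy Assumptions A.1–A.3 with $V=K$ and $\delta^2=K/n$. We say that *normal inference is possible* if there are statistics $\check\lambda$ and $\check\sigma$ and a constant $K'$ such that, along every sequence of models in $\mathcal P$,

$$(\check\lambda-\lambda_g)/\check\sigma\xrightarrow{\mathcal L}\mathcal N(0,1)\qquad\text{and}\qquad \mathrm P(0<\check\sigma\le K'T^{-1/2})\to1 .$$

**Theorem 3.** *Suppose that $p\to\infty$ and $p\ge s^{2+c}$ for a fixed $c>0$.*

*(a) Let $\kappa=o(T)$, $n\to\infty$, and $\mathcal R_T=T^{-1/2}\{1+(\kappa/n)^{1/2}\}$. For some $c'>0$,*

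$$\liminf_{T\to\infty}\ \inf_{\check\lambda}\ \sup_{\mathcal P}\ \mathrm P\big(|\check\lambda-\lambda_g|\ge c'\mathcal R_T\big)\ge1/4 .$$

*For every $\omega\to\infty$, a suitable tuning gives $\widehat\lambda_g-\lambda_g=O_p(\omega\mathcal R_T)$ uniformly over $\mathcal P$.*

*(b) If $n=O(T)$, normal inference is possible if and only if $s\log p=o(n)$.*

*(c) If $s\log(p/s^2)\ge2T\log(2n+2)$, no estimator of $\lambda_g$ is uniformly consistent over $\mathcal P$.*

## 3 Conclusion

A new factor can be tested at the parametric rate even when the relevant controls are, up to logarithms, almost as numerous as the assets and the observations. The strength of the controls plays no role.

This is a result about what the data permit. Our tuning uses known bounds $K$, $s$, $V$, and $\delta$, and our tail and mixing assumptions are not implied by the high-level deviation bounds of FGX. We leave open whether (2) is attainable in polynomial time when $p\gg T$. When $n\gg T$, we also leave open the range $T\lesssim s\log p\lesssim T\log n$.

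## Appendix A Technical Details and Proofs

### A.1 Notation

Limits are taken as $T\to\infty$. Everything except $d$ and $K\ge1$ may depend on $T$. The symbol $K'$ denotes a constant that may change between appearances. We write $x\lesssim y$ for $x\le K'y$, $x\asymp y$ if both directions hold, and $x\lesssim_p y$ for $x=O_p(y)$. For symmetric matrices, these relations refer to the positive semidefinite order. The symbols $\vee$ and $\wedge$ denote the maximum and minimum, and "w.p.a.1" means with probability approaching one.

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_0$ counts nonzero entries. The vector $\iota_n$ consists of ones, $C[J]$ collects the columns of $C$ in $J$, and $\Sigma_x=\mathrm{Var}(x_t)$. We write $\mathrm{sd}$ for a standard deviation and $\widehat{\mathrm{sd}}$ for a root mean square over one block. Estimated coefficients inside $\mathrm{sd}$ or $\mathrm{Var}$ are held fixed. Finally, $\Omega(B)=\mathrm{Var}(R_t-Bv_t)$.

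### A.2 Technical Assumptions

**Assumption A.1 (Sampling).** *The process $(r_t,f_t)$ is strictly stationary. Either it is i.i.d. and $b=1$, or its $\beta$-mixing coefficients satisfy $\beta(j)\le Ke^{-j/K}$ and $b=\lceil2K\log T\rceil$. Every linear combination $X$ of the entries of $(r_t,f_t)$ has sub-Gaussian norm $\|X-\mathrm EX\|_{\psi_2}\le K\,\mathrm{sd}(X)$.*

In particular, all fixed moments of a centered linear combination are controlled by its variance. The residuals $z_t$ and $u_t$ need only be uncorrelated with their regressors.

**Assumption A.2 (Sparsity).** *Model (3) holds with $\|\lambda_h\|_0\le s$ and with at most $s$ nonzero columns in $\eta$, where $1\le s\le p$. Moreover, $\mathrm{sd}(\lambda^\top v_t)\le K$, and the eigenvalues of $\Sigma_z$ lie in $[K^{-1},K]$.*

**Assumption A.3 (Hedging).** *We have $\operatorname{tr}A\le V$ with $V\ge1$, and (4) holds for every $J$ with $|J|\le2s$.*

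Neither assumption bounds the eigenvalues of $\Sigma_h$ or requires $C_h$ to have any rank.

**Assumption A.4 (Nondegeneracy).** *We have $\lambda_{\min}(\Pi(\ell))\ge K^{-1}$ for all $\ell\in\mathcal S_s$ with $\mathrm{sd}(\ell^\top v_t)\le4K$.*

This is automatic for i.i.d. data when the third moments of $v_t$ vanish, because then $\Pi(\ell)=\Sigma_z^{-1}+\mathrm{Var}(\zeta_t\ell^\top v_t)$.

### A.3 Proof of Main Theorems

Lemmas 1–5 below hold under Assumptions A.1–A.3 for any tuning that satisfies

$$N\le M\le\frac T{26b},\qquad \frac\kappa M\to0,\qquad \rho\to0,\qquad \frac{N\delta^2}V\to0,\qquad \frac V{N\rho}\to0. \tag{A.1}$$

We use two facts about mixing (Doukhan, 1994). First, the joint law of $m+1$ successive groups of observations, separated by at least $b$ periods, is within total variation $m\beta(b)$ of the product of their laws. Since $T\beta(b)\to0$, we may treat the training dates as i.i.d. and independent of the evaluation sample. Second, Davydov's inequality gives $|\mathrm{Cov}(y,y')|\lesssim\beta(j)^{1/2}\|y\|_{L^4}\|y'\|_{L^4}$ for variables $j\ge1$ periods apart. Hence, for $y_t=y(r_t,f_t)$ and any set of dates $\mathcal I$,

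$$\mathrm{Var}\Big(\sum_{t\in\mathcal I}y_t\Big)\lesssim|\mathcal I|\,\|y_0\|_{L^4}^2 . \tag{A.2}$$

*Proof of Theorem 1.* We first derive an expansion under (A.1). Let $a=D(\lambda-\widetilde\lambda)$, and let $J$ be the union of the supports of $\lambda_h$ and $\widetilde\lambda_h$. By (4), $W_J^\top a=\lambda_g-\widetilde\lambda_g$. With $W^\circ$ from Lemma 2, it follows that

$$\widehat\lambda_g-\lambda_g=\widehat W^\top(\bar R-\widehat D\widetilde\lambda-a)+(\widehat W-W^\circ)^\top a+(W^\circ-W_J)^\top a .$$

The vector $a$ is independent of block 4, so the second term is $O_p(\|a\|_\rho)$ by Lemma 4. By (4), (A.7), and $\delta^2=o(\rho)$, each column $q$ of $W^\circ-W_J$ satisfies $q^\top(I_n+A/\rho)q\lesssim1$. The third term is therefore $O_p(\|a\|_\rho)$ by the Cauchy–Schwarz inequality.

For the first term, condition on Steps 1–5. Put $x_t=\widehat W^\top(R_t-\mu)$ and $y_t=\widetilde\lambda^\top v_t$, and let $\phi_t$ be $x_t(1-y_t)$ minus its mean. The first term equals $\bar\phi+\bar x\bar y$, where bars are evaluation-sample averages. Lemmas 2 and 4 give $\mathrm{sd}(y_t)\le4K$ w.p.a.1 and $\mathrm{Var}(x_t-\zeta_t)=o_p(1)$. Since $\phi_t-\psi_t(\widetilde\lambda)$ is the centered version of $(x_t-\zeta_t)(1-y_t)$, we obtain

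$$\|\phi_t-\psi_t(\widetilde\lambda)\|_{L^4}=o_p(1). \tag{A.3}$$

By (A.2), $\bar\phi-\bar\psi(\widetilde\lambda)=o_p(T^{-1/2})$ and $\bar x\bar y=O_p(T^{-1})$. Together with Lemma 5, this gives

$$\widehat\lambda_g-\lambda_g=\bar\psi(\widetilde\lambda)+o_p(T^{-1/2})+O_p(\|a\|_\rho),\qquad \|a\|_\rho^2\lesssim_p\frac{\rho\kappa+(\rho\kappa V)^{1/2}}M . \tag{A.4}$$

The tuning in the theorem satisfies (A.1). Indeed, $\kappa/M$, $N/M$, and $N\delta^2/V$ are all $O(\Delta_T/\epsilon^6)$, while $V/(N\rho)\le\epsilon$ and $Mb/T\to0$. Moreover, $\rho\kappa\le\rho\kappa V=\epsilon^4/b^2$, so $\|a\|_\rho^2\lesssim_p\epsilon/T$. The remainder in (A.4) is thus $o_p(T^{-1/2})$.

For (a), the eigenvalue bounds follow from Assumption A.4 and Davydov's inequality. It remains to prove a central limit theorem for $\psi_t(\ell)$ along any deterministic sequence $\ell\in\mathcal S_s$ with $\mathrm{sd}(\ell^\top v_t)\le4K$.

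Cut the evaluation sample, which has $T(1-o(1))$ dates, into runs of length $m=\lfloor T^{1/4}\rfloor$ separated by gaps of length $b$. By (A.2), the dates outside the runs contribute $o_p(T^{1/2})$ to the sum. The run sums may be treated as independent. Each has variance $m\Pi(\ell)+O(1)$ and fourth moment $O(m^4)$. Lyapunov's condition holds because $m^3/T\to0$. Applying this conditionally on Steps 1–5 proves (a).

For (b), the added condition gives $\mathrm{Var}((\widetilde\lambda-\lambda)^\top v_t)\lesssim T\|a\|_\rho^2=o_p(1)$. Hence $\|\psi_t(\widetilde\lambda)-\psi_t(\lambda)\|_{L^4}=o_p(1)$. By (A.2), we can replace $\widetilde\lambda$ by $\lambda$ in (A.4) and then restore the $o(T)$ omitted dates. □

*Proof of Theorem 2.* Condition on Steps 1–5, and let $m=\lfloor T^{1/4}\rfloor$. By (A.3) and Davydov's inequality, the long-run variance of $\phi_t$ is $\Pi(\widetilde\lambda)+o_p(1)$. W.p.a.1, $\phi_t$ has bounded eighth moments and geometrically decaying autocovariances, and its lag-$j$ sample autocovariance has variance $O((j+1)/T)$.

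The Newey–West estimator based on $\phi_t$ therefore has bias $O(m^{-1})$ and standard deviation $O(m^{3/2}T^{-1/2})$. Both vanish. The feasible series differs from $\phi_t$ by $O_p(T^{-1/2})$ in root mean square, which changes the estimator by $O_p(mT^{-1/2})=o_p(1)$. □

*Proof of Corollary 1.* The construction of $\widehat B$ enters the other proofs only through (A.7) and (A.8). We verify these with $W^\circ=W_\emptyset$, for which (A.7) is immediate.

Lemma 1 with $w=0$ gives $\operatorname{tr}\mathrm{Var}(\widehat Bv_t)\le4\operatorname{tr}\widehat A\lesssim V$, so $\operatorname{tr}\Omega(\widehat B)\lesssim V$. The proof of Lemma 2 shows that each column $w$ of $W_\emptyset$ lies in $\mathcal W$. Least squares therefore gives $\widehat{\mathrm{sd}}(w^\top(\dot R-\widehat B\dot v))^2\le V/N$. By Lemma 1, $w^\top\Omega(\widehat B)w\lesssim V/N=o(\rho)$. □

*Proof of Theorem 3.* Here $p/s^2\to\infty$ and $s\log(p/s^2)\asymp\kappa\asymp s\log p$. Fix orthonormal vectors $a_1,a_2\in\mathbb R^n$ orthogonal to $\iota_n$. Let $\nu\in\mathbb R^p$ equal $s^{-1/2}$ on a set of size $s$ and zero elsewhere. We omit time subscripts and take $\gamma_0=0$.

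(a) Put $\varrho^2=\min\{1/4,\ s\log(p/s^2)/(8T)\}$. For $k\in\{0,1\}$, let $g\in\mathbb R$, $h\in\mathbb R^p$, and $e\in\mathbb R^n$ be jointly Gaussian and each standard normal, with $g$ independent of $(h,e)$. Let

$$\mathrm{Cov}(e,h)=\varrho(a_2-ka_1)\nu^\top,\qquad r=\varrho a_2+n^{1/2}a_1g+e .$$

Then (3) holds with $\eta=0$, $\lambda_h=\nu$, and $\lambda_g=k\varrho n^{-1/2}$. We have $\operatorname{tr}A\le2$, and $W_J=a_1+ka_2$ satisfies (4) with tracking variance at most $2/n$. These models therefore belong to $\mathcal P$.

Let $\bar{\mathrm P}_k$ be the law of the sample when the support of $\nu$ is uniformly random. The law of $(r,g)$ depends on neither $k$ nor $\nu$. Lemma 6 applies with $Y=(r,g)$ and $\tau^2=(1+k)\varrho^2\le1/2$, because $-\log(1-\tau^2)\le4\varrho^2$. Thus $\bar{\mathrm P}_0$ and $\bar{\mathrm P}_1$ are asymptotically equal in total variation. Every estimator then errs by at least $\varrho n^{-1/2}/2\asymp(\kappa/(nT))^{1/2}$ with probability at least $1/2-o(1)$ in some model.

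Next let $g\sim\mathcal N(\theta,1)$ and $r=n^{1/2}a_1g+e$, with $g$, $h$, and $e$ independent. Then $\lambda_g=\theta$. The sample laws for $\theta=0$ and $\theta=T^{-1/2}$ are within total variation $1/2$. The two constructions together give the lower bound.

For the upper bound, we may assume that $\omega^2=o(n\wedge T)$. Take $M=\lfloor T/26\rfloor$, $N=\lceil(n\wedge T)/\omega\rceil$, and $\rho=\omega^2/(n\wedge T)$. Then (A.1) holds, and (A.4) gives the claim along every sequence of models.

(b) Sufficiency follows from Theorems 1 and 2, since Assumption A.4 holds in $\mathcal P$. Suppose that $\kappa\gtrsim n$ along a subsequence. Because $n=O(T)$, we have $\varrho n^{-1/2}\gtrsim T^{-1/2}$ there.

If normal inference were possible, both of its requirements would hold uniformly over $\mathcal P$, and hence under the two mixtures. This would give $\bar{\mathrm P}_1(\check\lambda\le\varrho n^{-1/2})\to1/2$. For some $c''>0$, it would also give

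$$\bar{\mathrm P}_0(\check\lambda\le\varrho n^{-1/2})\ge\bar{\mathrm P}_0(\check\lambda/\check\sigma\le c'')-o(1)\to\mathrm P(\mathcal N(0,1)\le c'')>1/2 .$$

This contradicts the vanishing total variation distance, whose proof did not use $\kappa=o(T)$.

(c) Let $g,x\in\mathbb R$, $e\in\mathbb R^n$, and $h^\circ\in\mathbb R^p$ be independent and standard normal. With $x_0=x$ and $x_1=(x-g)/\sqrt2$, model $k$ is

$$r=n^{1/2}\{a_1g+a_2(1+x)\}+e,\qquad h=\nu x_k+(I_p-\nu\nu^\top)h^\circ .$$

Since $\mathrm Er=\mathrm{Cov}(r,x)$, model (3) holds with $\lambda^\top v=x$, that is, with $\lambda_g=k$ and $\lambda_h=2^{k/2}\nu$. Also, $\eta=-k\nu^\top/\sqrt2$, $\zeta=g+kx$, and $\operatorname{tr}A\le3$. The portfolio $W_J=a_1+ka_2$ again satisfies (4), so these models belong to $\mathcal P$.

Lemma 6 applies with $Y=(r,g)$ and $1-\tau^2=\mathrm{Var}(x_k\mid r,g)\ge1/(2n+2)$. The mixtures with $\lambda_g=0$ and $\lambda_g=1$ are therefore asymptotically indistinguishable. □

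*Proof of Proposition 1.* Let $\varphi$ be the left side of (6). If $\varphi>0$, the covariance matrix $\Sigma_J$ of the controls in $J$ is invertible. Projecting the returns on these controls gives

$$n^{-1}\operatorname{tr}\Sigma_r\ge n^{-1}\operatorname{tr}\big(C_h[J]\Sigma_J^{-1}C_h[J]^\top\big)\ge\varphi\operatorname{tr}\Sigma_J^{-1}\ge\varphi k^2/\operatorname{tr}\Sigma_J ,$$

which proves (6).

Labels beginning with B now refer to FGX. Let $L=\log(n\vee p\vee T)$, so that (1) implies $s^4L^2=o(n\wedge T)$. Write $r_t-\mathrm Er_t=\beta v_t+u_t$. By (B.7), (B.8), and $\beta_g=\mathrm{Cov}(r_t,z_t)\Sigma_z^{-1}$, each row $\beta_i$ has $\ell_1$ norm $O(s)$. By (B.8) again,

$$\mathrm{Var}(r_{it})=\beta_i\,\mathrm{Cov}(v_t,r_{it})+\mathrm{Var}(u_{it})\lesssim s .$$

Thus (6) gives $\varphi\lesssim s/k$.

By Assumption B.4, the entries of the sample covariance error $\widehat C_h-C_h$ are uniformly $O_p(s(L/T)^{1/2})$. Hence $n^{-1}\|\widehat C_h[J]-C_h[J]\|^2\lesssim_p ks^2L/T$. Suppose that $p/s\to\infty$ along a subsequence. Choose $k\le p$ with $k/s\to\infty$ so slowly that $ks^2L/T\to0$ and $k\le l_ns$, where $l_n\to\infty$ is the sequence in Assumption B.3. That assumption then gives $\varphi\gtrsim1$, a contradiction. □

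*Proof of Proposition 2.* By the preceding proof, $p\lesssim s$ and we may take $V\asymp s$. Also, $n^{-1/2}(\iota_n:C_h)$ has full column rank, with singular values bounded away from zero. Let $P$ be the projection on its range.

FGX write $C_g=\iota_n\xi^\top+C_h\chi^\top+C_e$, so $\widetilde C=C_e-PC_e$. By (B.5), $\|PC_e\|^2\lesssim s$. By (B.7), the matrix $W$ in (5) then has bounded norm. Under independent sampling, (B.6) and the Berry–Esseen theorem imply $\|C_e^\top\Sigma_uC_e\|\lesssim n$. Since $\|\Sigma_u\|\lesssim n$, we may take $\delta^2\asymp s/n$. The bounds in Assumption A.2 follow from (B.8). With $\kappa=p$, we get $\Delta_T\lesssim s^3/(n\wedge T)\lesssim L^{-2}$, so $\epsilon=L^{-1/4}$ is admissible.

Finally, $\|\ell_g\|=\|W^\top D\ell\|\lesssim\|D\ell\|$. Since $\|D_g\|\lesssim1$, also $\|\ell_h\|\lesssim\|D_h\ell_h\|\lesssim\|D\ell\|$. Using $\mathrm{Var}(\ell^\top v_t)\lesssim s\|\ell\|^2$, we conclude that

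$$\|D\ell\|_\rho^2\gtrsim\frac\rho V\|\ell\|^2\gtrsim\frac{\mathrm{Var}(\ell^\top v_t)}{s^4L}\gtrsim\frac{\mathrm{Var}(\ell^\top v_t)}T. \qquad\square$$

### A.4 Proof of Lemmas

Let $\mathcal T$ be a set of centered linear functions of one draw, each with standard deviation at most 1. Let $\Gamma(\mathcal T)=\mathrm E\sup_{X\in\mathcal T}|\mathbb G(X)|$, where $\mathbb G$ is the centered Gaussian process with the same covariances. We use three standard results.

The first is the matrix deviation inequality (Liaw et al., 2017; Vershynin, 2018, Section 9.1). With probability at least $1-2e^{-u^2}$,

$$\sup_{X\in\mathcal T}|\widehat{\mathrm{sd}}(X)-\mathrm{sd}(X)|\lesssim M^{-1/2}\{\Gamma(\mathcal T)+u\}. \tag{A.5}$$

The second is Talagrand's comparison inequality (Vershynin, 2018, Section 8.6), which gives

$$\mathrm E\sup_{X\in\mathcal T}\Big|M^{-1}\sum_iX_i\Big|\lesssim M^{-1/2}\Gamma(\mathcal T). \tag{A.6}$$

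The third is a consequence of Gaussian concentration: $\Gamma(\bigcup_{j\le m}\mathcal T_j)\le\max_j\Gamma(\mathcal T_j)+(2\log m)^{1/2}$. In particular, $\Gamma(\mathcal T)\lesssim\kappa^{1/2}$ if $\mathcal T$ lies in a union of $\binom ps$ subspaces of dimension at most $s+d+1$.

**Lemma 1.** *Let $Y$ be a fixed linear transformation of $(\dot R,\dot v)$ with $\operatorname{tr}\mathrm{Var}(Y)\lesssim V$. W.p.a.1, for all $w$ and all $\ell\in\mathcal S_s$, the variable $X=w^\top Y+\ell^\top\dot v$ satisfies*

$$|\widehat{\mathrm{sd}}(X)-\mathrm{sd}(X)|\le\tfrac12\,\mathrm{sd}(X)+K'\|w\|(V/M)^{1/2}.$$

*Proof.* Let $\mathcal T$ collect these $X$ with $\mathrm{sd}(X)\le1$ and $\|w\|\le c(M/V)^{1/2}$. For $|J|=s$, let $\mathcal T_J$ be the part with $\ell_h$ supported in $J$. Let $P_J$ be the $L^2$ projection on the coordinates of $\dot v$ that correspond to $g$ and to $J$.

On $\mathcal T_J$ we have $X=P_JX+w^\top(Y-P_JY)$. Therefore

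$$\Gamma(\mathcal T_J)\le(s+d)^{1/2}+c(M/V)^{1/2}\{\operatorname{tr}\mathrm{Var}(Y)\}^{1/2},$$

and $\Gamma(\mathcal T)\lesssim\kappa^{1/2}+cM^{1/2}$. For a small constant $c$, inequality (A.5) with $u=cM^{1/2}$ bounds the deviation on $\mathcal T$ by $1/2$. The claim follows by rescaling. □

**Lemma 2.** *W.p.a.1, the following hold.*

*(i) $Q^{-1}\asymp I_n+A/\rho$, $\operatorname{tr}\widehat A\le2V$, and $\log|\mathcal Z|\lesssim V/\rho$.*

*(ii) $\mathrm{Var}(w^\top R_t-\ell_w^\top v_t)\lesssim V/N$ for all $w\in\mathcal W$.*

*(iii) $\lambda\in\Lambda$, and $\mathrm{sd}(\ell^\top v_t)\le4K$ for all $\ell\in\Lambda$.*

*(iv) There is a matrix $W^\circ$, with columns in $\mathcal Z$ and determined by block 1, such that*

$$\|W^\circ\|\lesssim1,\qquad \|\mathrm{Var}(W^{\circ\top}R_t-\zeta_t)\|\lesssim\rho . \tag{A.7}$$

*Proof.* Apply Lemma 1 with $Y=\dot R$ and use $V/M\le V/N=o(\rho)$. This gives the first claim in (i), as well as (ii) and (iii). Since $\mathrm E\|\dot R\|^4\lesssim V^2$, Chebyshev's inequality gives $\operatorname{tr}\widehat A\le2V$. Sudakov's inequality (Vershynin, 2018, Section 7.4), applied to the $\rho^{1/2}$-separated set $\widehat A^{1/2}\mathcal Z$, gives $\rho\log|\mathcal Z|\lesssim K^2\operatorname{tr}\widehat A$.

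Each coordinate of $\zeta_t$ has the form $\ell^\top v_t$ with $\ell\in\mathcal S_s$. Since $\delta^2=o(V/N)$, Markov's inequality shows that each column $w$ of $W_\emptyset$ lies in $\mathcal W$ w.p.a.1. By maximality, some $w^\circ\in\mathcal Z$ has $(w^\circ-w)^\top\widehat A(w^\circ-w)\le\rho$. By (i), $(w^\circ-w)^\top A(w^\circ-w)\lesssim\rho$, which proves (iv). □

**Lemma 3.** *W.p.a.1, for every column $w^\circ$ of $W^\circ$,*

$$\operatorname{tr}\Omega(\widehat B)\lesssim V,\qquad w^{\circ\top}\Omega(\widehat B)w^\circ\le2\rho . \tag{A.8}$$

*Proof.* Condition on block 1, in the event of Lemma 2, and write $\Omega_i=\Omega(B_i)$. For a fresh draw, put $U_i=\dot R-B_i\dot v$, $y=w_i^\top U_i$, and $e=w_i^\top\dot R-\ell_{w_i}^\top\dot v$. Step 2 gives $U_{i+1}=U_i-K^{-2}w_i(y-e)$. Since $\|w_i\|\le K$,

$$\|U_{i+1}\|^2\le\|U_i\|^2+K^{-2}(e^2-y^2).$$

Take expectations over the fresh draw, use Lemma 2(ii), and sum over $i$. For every realization of Step 2,

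$$\max_{i\le N}\operatorname{tr}\Omega_i\lesssim V,\qquad \sum_{i\le N}w_i^\top\Omega_iw_i\lesssim V .$$

In round $i$, the total weight $\sum_{w\in\mathcal Z}2^{\sum_{l<i}G_l(w)}$ is multiplied by $1+\sum_w\pi_i(w)G_i(w)$. Comparing the final total with the weight of $w^\circ$ gives

$$(\log2)\sum_{i\le N}G_i(w^\circ)\le\log|\mathcal Z|+\sum_{i\le N}\sum_w\pi_i(w)G_i(w).$$

Given the earlier rounds, $B_i$ and $\pi_i$ are fixed. Markov's inequality therefore gives

$$\mathrm E\sum_w\pi_i(w)G_i(w)\le\rho^{-1}\,\mathrm E\sum_w\pi_i(w)\,w^\top\Omega_iw=\rho^{-1}\,\mathrm E\,w_i^\top\Omega_iw_i .$$

It follows that $\mathrm E\sum_iG_i(w^\circ)\lesssim V/\rho$.

Whenever $w^{\circ\top}\Omega_iw^\circ>2\rho$, the Paley–Zygmund inequality and Assumption A.1 bound the conditional probability of $G_i(w^\circ)=1$ below by a positive constant. Since $\widehat B$ is chosen uniformly, $\mathrm P(w^{\circ\top}\Omega(\widehat B)w^\circ>2\rho)\lesssim V/(N\rho)\to0$. □

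**Lemma 4.** *Let $\mathrm E$ denote expectation given Steps 1–3. W.p.a.1, for every fixed $a\in\mathbb R^n$ and corresponding columns $\widehat w$ of $\widehat W$ and $w^\circ$ of $W^\circ$,*

$$\mathrm E\,(\widehat w-w^\circ)^\top A(\widehat w-w^\circ)\lesssim\rho+\frac V{N\rho},\qquad \mathrm E\{a^\top(\widehat w-w^\circ)\}^2\lesssim\|a\|_\rho^2 .$$

*Proof.* Lemma 1 with $Y=\dot R-\widehat B\dot v$ gives $S^{-1}\asymp I_n+\Omega(\widehat B)/\rho$ w.p.a.1. Put $X=S^{1/2}\dot R$, $F=S^{1/2}\widehat B\dot v$, and $|\theta|_X^2=\theta^\top\mathrm{Var}(X)\theta$. By (A.8) and $\|S\|\le1$,

$$\mathrm E\|X\|^2\le V,\qquad \mathrm E\|F\|^2\lesssim V,\qquad \|\mathrm{Var}(X-F)\|\lesssim\rho,\qquad \|S^{-1/2}w^\circ\|\lesssim1 .$$

Recall also that $\alpha\rho=1/N$ and $\alpha V\to0$.

*(i) Two deterministic inequalities.* For a square-integrable scalar $\xi$, define

$$\Phi_\xi(\theta)=\theta-\alpha q_F,\qquad q_F=\mathrm E[F(X^\top\theta-\xi)],\qquad L_\xi(\theta)=\mathrm E(X^\top\theta-\xi)^2 .$$

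Let $x=|\theta|_X$, $\sigma^2=\mathrm E\xi^2$, and $y=\mathrm{sd}(\theta^\top(X-F))\lesssim\rho^{1/2}\|\theta\|$. Then

$$\theta^\top q_F\ge x^2-xy-x\sigma-y\sigma\ge\tfrac12x^2-\tfrac32(y^2+\sigma^2),\qquad \|q_F\|^2\lesssim V(x^2+\sigma^2).$$

For large $T$, these bounds give

$$\|\Phi_\xi(\theta)\|^2\le(1+K'/N)\|\theta\|^2-\tfrac\alpha2|\theta|_X^2+K'\alpha\,\mathrm E\xi^2 . \tag{A.9}$$

Next let $q_X=\mathrm E[X(X^\top\theta-\xi)]$. We have $\|q_X-q_F\|^2\lesssim\rho L_\xi(\theta)$ and $-2q_X^\top q_F\le\|q_X-q_F\|^2-\|q_F\|^2$. Hence

$$L_\xi(\Phi_\xi(\theta))\le L_\xi(\theta)-2\alpha q_X^\top q_F+\alpha^2V\|q_F\|^2\le(1+K'/N)L_\xi(\theta). \tag{A.10}$$

*(ii) Consistency.* Let $\widehat w_i$ be the relevant column of $\widehat W_i$, and put $\theta_i=S^{-1/2}(\widehat w_i-w^\circ)$. Then $\|\theta_1\|\lesssim1$ and $\widehat w-w^\circ=S^{1/2}\bar\theta$, where bars now average over $i\le N$.

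Let $\dot\zeta$ be the relevant coordinate of $(\zeta_t-\zeta_{t'})/\sqrt2$, and put $\xi^\circ=\dot\zeta-w^{\circ\top}\dot R$. By (A.7), $\mathrm E(\xi^\circ)^2\lesssim\rho$. Because $\mathrm{Cov}(v_t,\zeta_t)=(I_d:0)^\top$, Step 4 reads

$$\theta_{i+1}=\Phi_{\xi^\circ}(\theta_i)+\alpha e_i,\qquad e_i=\mathrm E_{i-1}[F_i\dot R_i^\top\widehat w_i]-F_i\dot R_i^\top\widehat w_i ,$$

where $\mathrm E_{i-1}$ also conditions on the earlier draws of block 4. We have $\dot R_i^\top\widehat w_i=\dot R_i^\top w^\circ+X_i^\top\theta_i$ and $\mathrm{sd}(\dot R^\top w^\circ)\lesssim1$. Assumption A.1 therefore gives, for every fixed $q$,

$$\mathrm E_{i-1}(q^\top e_i)^2\lesssim\mathrm E(q^\top F)^2\,(1+|\theta_i|_X^2). \tag{A.11}$$

Summing over a basis gives $\mathrm E_{i-1}\|e_i\|^2\lesssim V(1+|\theta_i|_X^2)$. Combining this with (A.9),

$$\mathrm E\|\theta_{i+1}\|^2\le(1+K'/N)\,\mathrm E\|\theta_i\|^2-\tfrac\alpha4\mathrm E|\theta_i|_X^2+K'(N^{-1}+\alpha^2V).$$

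Multiply by $(1+K'/N)^{-i}$ and sum over $i\le N$ to obtain

$$N^{-1}\sum_{i\le N}\mathrm E|\theta_i|_X^2\lesssim\rho+\alpha V . \tag{A.12}$$

The first claim follows by convexity.

*(iii) Bias.* Define $[\theta]^2=\|\theta\|^2+|\theta|_X^2/\rho$. Since $\|S\|\le1$, the Cauchy–Schwarz inequality gives

$$|a^\top S^{1/2}\theta|\le\|a\|_\rho\,[\theta]. \tag{A.13}$$

The map $\Phi_{\xi^\circ}$ is affine, so the means $m_i=\mathrm E\theta_i$ satisfy $m_{i+1}=\Phi_{\xi^\circ}(m_i)$. Summing (A.9) as above gives $\max_{i\le N}\|m_i\|\lesssim1$ and $N^{-1}\sum_i|m_i|_X^2\lesssim\rho$. Thus $[\bar m]\lesssim1$, and $|a^\top S^{1/2}\bar m|\lesssim\|a\|_\rho$.

*(iv) Variance.* Let $H_k=\alpha\sum_{j=0}^{k-1}(I_n-\alpha\,\mathrm E[FX^\top])^j$. Solving the recursion gives

$$\bar\theta-\bar m=N^{-1}\sum_{i<N}H_{N-i}\,e_i .$$

The vector $H_k\mathrm E[F\xi]$ is the $k$th iterate of $\Phi_\xi$ started at zero. Suppose that $\mathrm E\xi^2\le1$ and $k\le N$. By (A.9), the squared norm of this vector is $O(N\alpha)=O(1/\rho)$. By (A.10), its loss $L_\xi$ is $O(1)$, and hence so is its $|\cdot|_X$ seminorm. Thus $\big[H_k\mathrm E[F\xi]\big]^2\lesssim1/\rho$. By duality and (A.13),

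$$\mathrm E(a^\top S^{1/2}H_kF)^2=\sup_{\mathrm E\xi^2\le1}\big(a^\top S^{1/2}H_k\mathrm E[F\xi]\big)^2\lesssim\|a\|_\rho^2/\rho .$$

The $e_i$ are martingale differences. By (A.11) and (A.12),

$$\mathrm E\{a^\top S^{1/2}(\bar\theta-\bar m)\}^2\lesssim\|a\|_\rho^2/(N\rho)\lesssim\|a\|_\rho^2 .$$

Together with (iii), this proves the second claim. □

**Lemma 5.** *We have $\|D(\lambda-\widetilde\lambda)\|_\rho^2\lesssim_pM^{-1}\{\rho\kappa+(\rho\kappa V)^{1/2}\}$.*

*Proof.* Condition on block 1, in the event of Lemma 2. The minimum in Step 5 is then attained, because $\Lambda$ is compact up to directions with $\ell^\top v_t=0$ almost surely. Put $a(\ell)=D(\lambda-\ell)$ and $e_k(\ell)=\widehat a_k(\ell)-a(\ell)$.

Let $\mathcal Q\subset\{q:q^\top Aq\le1\}$ be independent of block $k$. Suppose that $\Gamma(\{q^\top\dot R:q\in\mathcal Q\})\le\Gamma_0$ for a deterministic $\Gamma_0\le M^{1/2}$. Then

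$$\sup_{q\in\mathcal Q,\ \ell\in\Lambda}|q^\top e_k(\ell)|\lesssim_pM^{-1/2}(\Gamma_0+\kappa^{1/2}). \tag{A.14}$$

For the sample mean of $R^+$, this follows from (A.6). For the cross moment, write $4xy=(x+y)^2-(x-y)^2$ and apply (A.5) to the class $\{q^\top\dot R\pm\ell^\top\dot v\}$. That class has bounded standard deviations and Gaussian complexity $O(\Gamma_0+\kappa^{1/2})$.

First take $\mathcal Q=\{q:q^\top(A+\rho I_n)q\le1\}$, for which $\Gamma_0=(V/\rho)^{1/2}=o(M^{1/2})$ is valid. Since $\sup_{q\in\mathcal Q}q^\top y=\rho^{-1/2}\|y\|_\rho$, we obtain

$$\sup_{\ell\in\Lambda}\|e_5(\ell)\|_\rho\lesssim_p\{(V+\rho\kappa)/M\}^{1/2}.$$

Next let $\mathcal Y$ be a union of $\binom ps$ subspaces of dimension at most $s+d+1$, independent of block $k$. Take $\mathcal Q=\{q\in Q\mathcal Y:q^\top Aq\le1\}$, for which $\Gamma_0\lesssim\kappa^{1/2}$. Lemma 2(i) gives $y^\top QAQy\lesssim\rho\|y\|_\rho^2$. By (A.14), uniformly over $y\in\mathcal Y$ and $\ell\in\Lambda$,

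$$|y^\top Qe_k(\ell)|\le O_p\big((\rho\kappa/M)^{1/2}\big)\,\|y\|_\rho .$$

Both $a(\ell)$ and $e_5(\ell)$ are affine in $\ell$. This bound therefore applies to $y=a(\ell)$ with $k=5,6$, and to $y=e_5(\ell)$ with $k=6$.

Write $a=a(\widetilde\lambda)$. The criterion in Step 5 is no larger at $\widetilde\lambda$ than at $\lambda$, and $a(\lambda)=0$. Expanding both values gives

$$\|a\|_\rho^2\lesssim a^\top Qa\le O_p\big((\rho\kappa/M)^{1/2}\big)\Big(\|a\|_\rho+\{(V+\rho\kappa)/M\}^{1/2}\Big).$$

Solving this quadratic inequality proves the lemma. □

**Lemma 6.** *Let $Y$ be a random vector, and let $y$ be a standard normal function of $Y$. Let $\nu\in\mathbb R^p$ equal $s^{-1/2}$ on a uniformly random set of size $s$ and zero elsewhere. Given $\nu$, observe $T$ independent copies of $(Y,h)$, where the law of $Y$ does not depend on $\nu$ and*

$$h\mid Y\sim\mathcal N(\tau\nu y,\ I_p-\tau^2\nu\nu^\top),\qquad 0\le\tau<1 .$$

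*If $-T\log(1-\tau^2)\le(s/2)\log(p/s^2)$, the $\chi^2$ divergence of the sample law from its law at $\tau=0$ is at most $\exp(sp^{-1/2})-1$.*

*Proof.* By Mehler's formula, the likelihood ratio of one observation is $\sum_{j\ge0}\tau^j\mathsf H_j(y)\mathsf H_j(\nu^\top h)$, where the $\mathsf H_j$ are the orthonormal Hermite polynomials. At $\tau=0$, the product of the ratios for $\nu$ and $\nu'$ therefore has mean $(1-\tau^2\nu^\top\nu')^{-1}$.

Let $m$ be the overlap of two independent random supports, so that $\nu^\top\nu'=m/s$. By convexity, $-\log(1-\tau^2x)\le-x\log(1-\tau^2)$ on $[0,1]$. The moment generating function of the hypergeometric variable $m$ is at most that of a binomial variable with parameters $s$ and $s/p$ (Hoeffding, 1963, Theorem 4). Hence

$$1+\chi^2=\mathrm E(1-\tau^2m/s)^{-T}\le\mathrm E(p^{1/2}/s)^m\le(1+p^{-1/2})^s\le\exp(sp^{-1/2}). \qquad\square$$

## References

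Anatolyev, S. and Mikusheva, A. (2022). Factor models with many assets: Strong factors, weak factors, and the two-pass procedure. *Journal of Econometrics*, 229:103–126.

Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *Advances in Neural Information Processing Systems*, 26.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 28:713–743.

Belloni, A., Chernozhukov, V., and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *The Review of Economic Studies*, 81:608–650.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2023). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Borri, N., Chetverikov, D., Liu, Y., and Tsyvinski, A. (2025). Higher-order asset pricing factors via forward selection Fama-MacBeth regression. arXiv:2503.23501.

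Broyden, C. G. (1965). A class of methods for solving nonlinear simultaneous equations. *Mathematics of Computation*, 19:577–593.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics*, 45:615–646.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21:C1–C68.

Doukhan, P. (1994). *Mixing: Properties and Examples*. Springer.

Feng, G., Giglio, S., and Xiu, D. (2020). Taming the factor zoo: A test of new factors. *The Journal of Finance*, 75:1327–1370. Internet Appendix, version of January 2, 2019.

Giglio, S., Xiu, D., and Zhang, D. (2025). Test assets and weak factors. *The Journal of Finance*, 80:259–319.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

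Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. *The Annals of Statistics*, 46:2593–2622.

Kan, R. and Zhang, C. (1999). Two-pass tests of asset pricing models with useless factors. *The Journal of Finance*, 54:203–235.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2169. Springer.

Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, 108:212–261.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Newey, W. K. and West, K. D. (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica*, 55:703–708.

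Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30:838–855.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
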